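# Double Robustness for the Hazard Ratio when the Failure and Censoring Models Use Different Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmented inverse probability of censoring weighted (AIPCW) estimator of a marginal hazard ratio needs one working model for the failure time and one for the censoring time. Luo and Xu (2022) suggested that each model may have extra covariates of its own, provided the two times are independent given the shared covariates. We show that this is false in general, and we determine how far double robustness does extend.

First, let the baseline covariates follow any directed acyclic graph, with unmeasured variables allowed. Suppose that hazards are bounded and that both models are fitted nonparametrically. We give a d-separation condition on the two covariate sets that is necessary and sufficient for the AIPCW score to identify the hazard ratio under every compatible law. The condition can fail when both models are correct and the unadjusted, weighted and regression estimators are all consistent.

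Second, suppose that the fitted hazards are fixed and only their accuracy is known. Over a class of randomized trials with bounded hazards, the minimax error has order $n^{-1/2}+\min(a_n,b_n,\bar a_n\bar b_n)$. Here $a_n,b_n$ are the errors of the models given their own covariates, and $\bar a_n,\bar b_n$ are their errors given all covariates. So no estimator attains the product rate $a_nb_n$ in general, even if the two times are independent given the shared covariates, given either set, and given the union.

## 1 Introduction

The marginal hazard ratio under the proportional hazards (PH) model is the usual summary of a two-group trial with a time-to-event outcome. When drop-out depends on prognostic covariates, the maximum partial likelihood estimator (MPLE) is biased. Inverse probability of censoring weighting (IPCW) removes the bias if the censoring model is correct (Robins and Finkelstein, 2000).

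Luo and Xu (2022) augmented the IPCW score with a model for the failure time. Their AIPCW score is unbiased when either model is correct, and they base inference with machine learning on the product of the two estimation errors. Luo et al. (2023) treat marginal structural Cox models, and Ying (2023) discusses which norms a product condition needs in continuous time.

The theorems of Luo and Xu use one covariate vector for both models. In practice the predictors of failure and of drop-out are often chosen separately. The discussion of their paper states that this is allowed whenever the two times are independent given the covariates that the models share.

Much is known about the choice of a single covariate set. Conditioning on a collider can create bias (Greenland, 2003). Shpitser et al. (2010) give a complete graphical criterion for one adjustment set. De Luna et al. (2011) and Rotnitzky and Smucler (2020) study how to prune such a set. For two working models, van der Laan and Gruber (2010) show that the weights need only account for what the outcome model misses, and Keil et al. (2018) caution that double robustness does not protect against a wrong choice of covariates. We know of no necessary and sufficient graphical criterion for a pair of sets.

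Lower bounds based only on the accuracy of fitted nuisance functions were introduced by Balakrishnan et al. (2023). With one covariate set, the product rate is optimal in this sense for treatment effects (Jin and Syrgkanis, 2024; Bonvini et al., 2024).

This paper gives a complete criterion for a pair of sets. AIPCW is valid throughout a graphical model exactly when, after idle covariates are removed from one working model, the other is correct given all the covariates that remain. The main work is to prove necessity. We then find the minimax rate when each model is accurate given its own covariates. It is the best of the rates of the regression, IPCW and AIPCW estimators.

Section 1.1 gives the setting. Section 2 states the criterion, Section 3 the minimax rate, and Section 4 gives examples. Section 5 discusses the scope of the results. Proofs are in the Appendix.

### 1.1 Model and assumptions

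Let $T$ and $C$ be the failure and censoring times, and let $X=\min(T,C)$, $\Delta=I(T\le C)$ and $Y(t)=I(X\ge t)$. Follow-up ends at $\tau$. The group indicator $A$ is binary with $\pi_a=P(A=a)>0$. We assume the marginal PH model

$$\lambda(t|A)=\lambda_0(t)\exp(\beta^o A),\qquad \int_0^\tau\lambda_0(t)\,dt>0, \tag{1}$$

and write $S_a(t)=P(T\ge t|A=a)$.

Let $L$ be a finite collection of baseline variables, some of which may be unmeasured. The failure model uses $A$ and a measured set $V\subset L$. The censoring model uses $A$ and a measured set $W\subset L$. The shared covariates are $Z=V\cap W$. Let $\mathcal G$ be a directed acyclic graph on $L\cup\{T,C\}$ in which $T$ and $C$ have no children.

**Assumption 1.** Within each group, the law of $(L,T,C)$ factorizes according to $\mathcal G$.

**Assumption 2.** The hazards $\lambda(t|A,L)$ of $T$ and $\lambda_c(t|A,L)$ of $C$ exist and are bounded on $[0,\tau]$.

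We use the walk form of d-separation (Shachter, 1998). A walk may repeat vertices. It is *open given $K$* if every interior collider on it lies in $K$ and every interior non-collider lies outside $K$. We write $K_1\perp_{\mathcal G}K_2\mid K$ if no such walk joins $K_1$ to $K_2$. Under Assumption 1 this implies conditional independence within each group. We say that $K$ *separates* if $T\perp_{\mathcal G}C\mid K$.

## 2 Doubly robust inference with two covariate sets

### 2.1 AIPCW score functions

Let $S(t|A,V)$ and $S_c(t|A,W)$ be working survival curves, and let $\Lambda_c=-\log S_c$. The augmented at-risk process of Luo and Xu is

$$\mathcal Y(t)=\frac{Y(t)}{S_c(t|A,W)}+S(t|A,V)\int_{[0,t)}\frac{dM_c(u)}{S(u|A,V)S_c(u|A,W)},$$

where $M_c(t)=I(X\le t,\Delta=0)-\int_0^tY\,d\Lambda_c$. Their augmented counting process has increments $-d\mathcal Y$. With $R_a=n^{-1}\sum_iI(A_i=a)\mathcal Y_i$, their score is therefore

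$$U_n(\beta)=\int_0^\tau\frac{e^\beta R_1\,dR_0-R_0\,dR_1}{R_0+e^\beta R_1}.$$

### 2.2 Limits of the working models

A nonparametric fit estimates the hazard of the observed event among those at risk. The limiting working hazards are thus

$$\lambda^*(t|A,V)=E\{\lambda(t|A,L)\mid X\ge t,A,V\},\qquad \lambda_c^*(t|A,W)=E\{\lambda_c(t|A,L)\mid X\ge t,A,W\}.$$

Denote their survival curves by $S^*$ and $S_c^*$. If $V$ separates, then $S^*$ is the true survival function of $T$ given $(A,V)$. The same holds for $S_c^*$ and $C$ if $W$ separates.

Compute $\mathcal Y$ with these curves and put $\tilde S_a(t)=E\{\mathcal Y(t)|A=a\}$. When $\tilde S_a>0$ on $[0,\tau]$, let $\tilde\lambda_a=-(\log\tilde S_a)'$. The population score is

$$u(\beta)=\int_0^\tau\frac{\pi_0\tilde S_0\,\pi_1\tilde S_1}{\pi_0\tilde S_0+e^\beta\pi_1\tilde S_1}\,(\tilde\lambda_1-e^\beta\tilde\lambda_0)\,dt. \tag{2}$$

The $R_a$ have bounded variation and converge uniformly, so $U_n\to u$ uniformly on compact sets. For covariates with finitely many values, the same holds when $S^*$ and $S_c^*$ are replaced by stratified Kaplan–Meier curves. If $u(\beta^o)\ne0$, no sequence of roots of $U_n$ is consistent.

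### 2.3 A complete criterion

Define

$$V^*=\{v\in V:\ v\not\perp_{\mathcal G}T\mid (V\setminus\{v\})\cup\{C\}\},$$

$$W^*=\{w\in W:\ w\not\perp_{\mathcal G}C\mid (W\setminus\{w\})\cup\{T\}\}.$$

The limiting curves depend on the covariates only through these subsets. The other event time appears in each conditioning set because hazards are estimated within risk sets. Consider the two conditions

$$C\perp_{\mathcal G}\{T\}\cup(V^*\setminus W)\mid W, \tag{3}$$

$$T\perp_{\mathcal G}\{C\}\cup(W^*\setminus V)\mid V. \tag{4}$$

**Theorem 1.** Let $\mathcal G$, $V$ and $W$ be as in Section 1.1.

(a) If (3) or (4) holds, then under every law satisfying (1) and Assumptions 1–2, $\tilde S_a=S_a$ for $a=0,1$, and $\beta^o$ is the unique root of $u$.

(b) If both fail, then for every $\beta^o$ there is a law satisfying (1) and Assumptions 1–2 for which $\tilde S_0,\tilde S_1>0$ and $u(\beta^o)\neq0$. Under this law $L$ takes finitely many values and is independent of $A$.

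When $V=W$, both conditions say that $V$ separates, which is the graphical form of the censoring assumption of Luo and Xu. In general it is not enough that $Z$, $V$, $W$ and $V\cup W$ all separate; see Section 4. Their suggestion does hold for nonparametric fits in the following case.

**Corollary 1.** Suppose that $Z$ separates, and that every other variable in $V\cup W$ is an ancestor of $T$, of $C$ or of a variable in $Z$. Then (3) and (4) both hold.

Given that $Z$ separates, the danger therefore comes from extra covariates that are not such ancestors, for example markers of unmeasured causes.

## 3 Minimax properties

Theorem 1 concerns one score. We now ask whether some other use of the two fitted curves is doubly robust. No graph is assumed in this section.

Write $V=(Z,V_0)$ and $W=(Z,W_0)$, with $Z,V_0,W_0\in\mathbb R^2$. The fitted hazards $\hat\lambda(t|A,V)$ and $\hat\lambda_c(t|A,W)$ are fixed functions, as they are after conditioning on a training sample. To fix constants, take $\tau=2$ and let the fitted hazards lie in $[0,10]$. Let $\mathcal P$ be the class of laws satisfying (1) and the next two assumptions.

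**Assumption 3.** $A$ is independent of $(V,W)$, $\pi_1=1/2$, and $S_a(\tau)\le0.9$ for $a=0,1$. The hazards of $T$ and $C$ given $(A,V,W)$ are at most 10 on $[0,\tau]$.

**Assumption 4.** $T\perp C\mid(A,K)$ for each of $K=Z$, $V$, $W$ and $(V,W)$.

Assumption 4 is stronger than independence given $Z$ alone, which makes the lower bounds stronger. For $a_n,b_n,\bar a_n,\bar b_n\in(0,1]$, let $\mathcal P_n$ consist of the laws in $\mathcal P$ with

$$\|\hat\lambda-\lambda(\cdot|A,V)\|_\infty\le a_n,\qquad\|\hat\lambda_c-\lambda_c(\cdot|A,W)\|_\infty\le b_n,$$

$$\|\hat\lambda-\lambda(\cdot|A,V,W)\|_\infty\le\bar a_n,\qquad\|\hat\lambda_c-\lambda_c(\cdot|A,V,W)\|_\infty\le\bar b_n.$$

An estimator may use $n$ i.i.d. observations including all covariates, the fitted hazards, and these four numbers.

**Theorem 2.** There are absolute constants $0<k_1<k_2$ such that the following hold for every $n$.

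(a) (Rate double robustness) With $r_n=n^{-1/2}+\min(a_n,b_n,\bar a_n\bar b_n)$,

$$k_1r_n\le\sup_{\hat\lambda,\hat\lambda_c}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P_n}E_P|\hat\beta-\beta^o|\le k_2r_n.$$

(b) (Model double robustness) Let $\mathcal P_\cup$ consist of the laws in $\mathcal P$ for which $\hat\lambda=\lambda(\cdot|A,V)$ or $\hat\lambda_c=\lambda_c(\cdot|A,W)$. There is a pair of fitted hazards, not depending on $n$, for which

$$\inf_{\hat\beta}\sup_{P\in\mathcal P_\cup}E_P|\hat\beta-\beta^o|\ge k_1.$$

If $\bar a_n=a_n$ and $\bar b_n=b_n$, part (a) gives the familiar rate $n^{-1/2}+a_nb_n$. If $\bar a_n=\bar b_n=1$, it gives $n^{-1/2}+\min(a_n,b_n)$, so root-$n$ estimation requires one model to converge at the parametric rate. For example, $a_n=b_n=n^{-1/3}$ satisfies $a_nb_n=o(n^{-1/2})$, yet the minimax rate is $n^{-1/3}$.

The errors here are measured on the hazards, so they also control the survival curves in total variation. The loss of the product rate is therefore separate from the continuous-time issue discussed by Ying (2023).

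## 4 Examples

Table 1 applies Theorem 1 to six graphs. Variables named $v$ form $V$, variables named $w$ form $W$, and variables named $U$ are unmeasured. Thus $Z$ is empty in every row.

**Table 1.** Validity of AIPCW under all laws compatible with the graph.

| | Graph | Which of $Z,V,W,V\cup W$ separate | Valid |
|---|---|---|---|
| 1 | $T\leftarrow v\to w\to C$ | $V,\ W,\ V\cup W$ | yes |
| 2 | $T\leftarrow w\to v\to C$ | $V,\ W,\ V\cup W$ | no |
| 3 | $T\leftarrow w\to C\leftarrow v$ | $W,\ V\cup W$ | no |
| 4 | $T\leftarrow U_1\to v\leftarrow U_2\to w\leftarrow U_3\to C$ | $Z,\ V,\ W$ | no |
| 5 | $T\leftarrow U_1\to v_1\leftarrow v_2\to C$ | all four | yes |
| 6 | graph 5 together with $T\leftarrow w_2\to w_1\leftarrow U_2\to C$ | all four | no |

The bias can be large. In graph 4, let $U_1,U_2,U_3$ be independent uniform signs, and let $v=U_1+U_2$ and $w=U_2+U_3$. Take $\tau=3$. In both groups a subject fails with probability $0.5+0.4U_1$, at a uniform time in $[2,3]$, so the hazard ratio is 1. A subject stays in the study with probability $0.5+0.4(2A-1)U_3$, and otherwise leaves at a uniform time in $[1,2]$.

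Both working models are correct, and the MPLE, IPCW and regression standardization are all consistent. However, formulas (6) and (7) below give a bias of

$$\pm\,0.4\times0.8\times P(v=w=0)=\pm0.08$$

in the two failure probabilities. Hence $\tilde S_1(t)=1-0.58(t-2)_+$ and $\tilde S_0(t)=1-0.42(t-2)_+$. The ratio $\tilde\lambda_1/\tilde\lambda_0$ lies between 1.38 and 1.91 on $[2,3]$. By (2), so does the limit of the AIPCW hazard ratio.

Graph 6 shows that the criterion is specific to censored data. Suppose that all censoring precedes all failures, so that the problem is one of a missing outcome. In the notation of Appendix A this means $s=1$, and the bias is $-E\{(g\omega-1)\mu\}$. Here $g\omega$ has mean one and is a function of $(v_2,U_2,w_1,w_2)$. The mean of $\mu$ given these variables is constant, so the bias is zero. The bias in graph 6 thus relies on earlier failures having changed the risk set.

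## 5 Discussion

Separate covariate sets do not give a new form of double robustness. Whenever the AIPCW score is valid throughout a graphical model, it is an ordinary doubly robust score for the single set $V^*\cup W$ or $V\cup W^*$. Likewise, the errors that multiply in Theorem 2 are the errors given all the covariates. In practice, a covariate used in one working model should be considered for the other.

The results have limits. Theorem 1 covers baseline covariates and concerns all laws compatible with a graph, so a particular law may be unbiased although the criterion fails. Theorem 2 assumes nothing about the learners beyond their accuracy. It does not exclude gains from refitting on a common set under further assumptions, or from access to the learner's function class, as in Gu et al. (2026). Its least favourable laws have no failures during an initial period, and we make no claim for the subclass with $\lambda_0$ bounded away from zero.

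## Appendix

## A Notation and expressions

Throughout Appendices A and B we work within one group unless stated otherwise. The first lemma is the usual bias identity for AIPCW.

**Lemma 1.** Suppose that $T\perp C\mid K$, with true conditional survival curves $S^o,S_c^o$. Let the working curves $S,S_c$ depend only on $K$, and let all four curves have bounded hazards. Then

$$E\{\mathcal Y(t)|K\}-S^o(t)=\int_0^t\Big\{S^o(t)-S^o(u)\frac{S(t)}{S(u)}\Big\}\,d\Big(\frac{S_c^o}{S_c}\Big)(u). \tag{5}$$

*Proof.* We have $E\{Y(t)|K\}=S^o(t)S_c^o(t)$ and $E\{dM_c|K\}/S_c=-S^o\,d(S_c^o/S_c)$. Substitute these in the definition of $\mathcal Y$, and use $(S_c^o/S_c)(t)=1+\int_0^td(S_c^o/S_c)$. ∎

A *design* consists of:

- a law of $L$ that has finite support and factorizes according to $\mathcal G$;
- positive functions $s$ and $y$ of the parents of $T$;
- a positive function $g$ of the parents of $C$.

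For a design, define

$$\mu=\frac{E(gy|V)}{E(gs|V)},\qquad\omega=\frac{E(s|W)}{E(gs|W)},$$

$$\Theta=E(y),\qquad\mathsf R=E(s\mu),\qquad\mathsf I=E(gy\omega),\qquad\mathsf M=E(gs\mu\omega).$$

These four numbers represent the truth, the regression estimate, the IPCW estimate and their mixed term. Put

$$B=\mathsf I+\mathsf R-\mathsf M-\Theta=E\{(g\omega-1)(y-s\mu)\}. \tag{6}$$

All five quantities are linear in $y$. They are unchanged when $s$ or $g$ is multiplied by a positive constant.

**Lemma 2.** If some design has $B\ne0$, then the conclusion of Theorem 1(b) holds.

*Proof.* Rescale time so that $\tau=3$, and rescale the functions so that $y<s\le1$ and $g\le1$. Take $A$ independent of $L$. In group 1, use the following conditional survival curves given $L$.

- The curve of $T$ is linear between the values $1,s,s,s-y$ at $t=0,1,2,3$.
- The curve of $C$ is linear between the values $1,1,g,g$ at the same times.

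Integrating $\lambda^*$ and $\lambda_c^*$ shows that $S^*$ is constant on $[1,2]$, that $S^*(t)/S^*(2)=1-(t-2)\mu$ on $[2,3]$, and that $S_c^*(2)=1/\omega$.

Apply (5) with $K=L$. The integrator changes only on $[1,2]$, by $g\omega-1$ in total. On that interval the integrand is $-(t-2)_+(y-s\mu)$. Hence

$$\tilde S_1(t)=S_1(t)-(t-2)_+B. \tag{7}$$

Scale $y$ down until $\tilde S_1>0$ on $[0,3]$. Since $(t-2)/S_1(t)$ is strictly increasing on $(2,3)$, the difference between $\tilde\lambda_1$ and the true hazard has the sign of $B$ there. The difference is zero before time 2.

In group 0, let there be no censoring before $\tau$, and let $T$ be independent of $L$ with survival function $S_1^{\exp(-\beta^o)}$. Then (1) holds and $\tilde S_0=S_0$. By (2), $u(\beta^o)$ has the sign of $B$. ∎

## B Proof of the criterion

### Proof of Theorem 1(a)

We first show that

$$T\perp_{\mathcal G}V\setminus V^*\mid V^*\cup\{C\}.$$

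Otherwise take an open walk from $T$ and stop it at its first vertex $v$ in $V\setminus V^*$. It is also open given $(V\setminus\{v\})\cup\{C\}$. So $v\in V^*$, a contradiction.

Because $T$ and $C$ have no children, we may replace them by any other variables generated from their parents. Fix $t$. Replace $C$ by $I(C\ge t)$, and replace $T$ by a binary variable with success probability proportional to a bounded function $f\ge0$ of its parents. The separation above shows that $E(f\mid C\ge t,V)$ depends only on $V^*$.

Apply this with $f=\lambda(t|L)P(T\ge t|L)$ and with $f=P(T\ge t|L)$, and take the ratio. It follows that $\lambda^*$ depends only on $V^*$. In the same way, $\lambda_c^*$ depends only on $W^*$.

Under (3), take $K=V^*\cup W$. Then $T\perp C\mid K$, and $S_c^*$ is the true censoring curve given $K$. So the integrator in (5) is constant. Under (4), take $K=V\cup W^*$. Then $T\perp C\mid K$, and $S^*$ is the true failure curve given $K$. So the integrand is zero.

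In both cases $\tilde S_a=S_a$. By (1) and (2), $u(\beta)$ has the sign of $\beta^o-\beta$. ∎

### Constructions for Theorem 1(b)

Insert a new unmeasured vertex in the middle of every edge of $\mathcal G$. This preserves d-separation among the old vertices. A law that factorizes on the new graph has a margin that factorizes on $\mathcal G$, with the same observed data. We may therefore work on the new graph.

As in completeness proofs for d-separation (Geiger and Pearl, 1990; Meek, 1995), we pass signals along open walks. Each vertex holds a vector, with a separate coordinate for every visit of every walk used. Vertices that are not visited are constant.

**Chains.** Take a walk that is open given $K$ and has $m$ colliders. The colliders cut it into $m+1$ pieces. Each piece has one source, from which its arrows point away. Each source draws an independent uniform sign, which is copied along the arrows of its piece.

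In a *product chain*, each collider records the product of its two incoming signs. In a *sum chain*, it records their sum. Among the interior coordinates, $K$ contains exactly these records. If the walk ends at $T$ or $C$, the sign at that end is a function of its parents.

In a product chain, each end sign is uniform given the records. Either end sign together with the records determines the other.

In a sum chain, let $D$ be the event that all records are zero, so that $P(D)=2^{-m}$. Outside $D$ the records determine every sign. On $D$ each end sign is uniform, and the product of the two end signs is $(-1)^m$.

**Gates.** Let $v\in V^*\setminus W$ be joined to $C$ by a walk that is open given $W$. Put a sum chain on this walk. Call its sign at $C$ by the name $c$, and let $b\in\{0,1\}$ indicate that its sign at $v$ is positive.

By the definition of $V^*$, some walk from $T$ to $v$ is open given $(V\setminus\{v\})\cup\{C\}$. Stop it at its first visit to $v$. If it visits $C$, discard the part before its last visit to $C$. What remains is open given $V$ and joins $v$ to a vertex $Q\in\{T,C\}$. If $V$ separates, the walk cannot have reached $C$, so $Q=T$.

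Put an independent product chain on this second walk, with end signs $x$ at $Q$ and $x_v$ at $v$. Modify it so that $v$ records $bx_v$ in place of $x_v$. If the adjacent edge points into $v$, this clearly respects the graph. If it points out of $v$, let the next vertex copy $v$'s record when it is nonzero and draw a fresh sign otherwise. That vertex is unmeasured, and we call its sign $x_v$.

We call the pair of chains a *gate at $v$*. It has three properties.

- **G1.** The sum chain is independent of the signs of the product chain. The coordinates in $W$ are the sums and a function of the product-chain signs alone.
- **G2.** $V$ determines $b$. Given $V$, the sign $x$ is independent of the sum chain. It is known if $b=1$ and uniform if $b=0$.
- **G3.** $E(c|W)=c(1-1_D)$, and $\kappa:=E(bc1_D)=(-1)^m2^{-m-1}\ne0$.

A gate at $w\in W^*\setminus V$ is defined by exchanging $V$ with $W$ and $T$ with $C$. We mark its quantities with primes.

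### Proof of Theorem 1(b)

Suppose that (3) and (4) fail but $B=0$ for every design. By Lemma 2, it suffices to reach a contradiction.

**Step 1. $V$ separates if and only if $\mathsf R=\Theta$ for all designs. The same holds for $W$ and $\mathsf I$.**

If $V$ separates, then $g$ is conditionally uncorrelated with $s$ and with $y$ given $V$. So $\mu=E(y|V)/E(s|V)$ and $\mathsf R=\Theta$. Similarly, if $W$ separates, then $\omega=1/E(g|W)$ and $\mathsf I=\Theta$.

If $V$ does not separate, put a sum chain on an open walk from $T$ to $C$, with end signs $c'$ and $c$. For $s=1$, $y=2+c'$ and $g=2+c$,

$$\mathsf R-\Theta=E\Big\{\frac{\operatorname{Cov}(g,y|V)}{E(g|V)}\Big\}=(-1)^m2^{-m-1}\ne0.$$

When $s=1$, $\mathsf I-\Theta$ is the same expectation with $W$ in place of $V$. So the same construction applies to $W$.

**Step 2. At least one of $V$ and $W$ separates.**

Given two designs, form a third by running them independently in separate coordinates and multiplying their functions $s$, $y$ and $g$. Each of $\Theta,\mathsf R,\mathsf I,\mathsf M$ is multiplicative under this operation. We argue as in Dedekind's lemma on the independence of characters.

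For design $j$, write $i_j=\mathsf I_j-\Theta_j$ and $r_j=\mathsf R_j-\Theta_j$. Since $B_j=0$, we have $\mathsf M_j=\Theta_j+i_j+r_j$. The third design then gives

$$0=B=-(i_1r_2+r_1i_2).$$

Taking two copies of one design shows that $i_1r_1=0$. So if some design has $i_1\ne0$, then $r_1=0$, and hence $r_2=0$ for every design. Either $\mathsf I=\Theta$ always or $\mathsf R=\Theta$ always, and Step 1 applies.

**Step 3. Both $V$ and $W$ separate.**

Suppose first that $W$ separates. Then $\mathsf I=\Theta$, and hence $\mathsf M=\mathsf R$, for all designs. Since (3) fails, there is a gate at some $v$.

Take any design and add this gate independently. If $Q=C$, replace $g$ by $g_x$, where $g_{+1}$ and $g_{-1}$ are any two choices of $g$ for the original design. If $Q=T$, replace $s$ by $s_x$ in the same way.

Fixing $b$ at $j\in\{0,1\}$ also gives a design. Denote its values by $\mathsf R^{(j)}$ and $\mathsf M^{(j)}$, which are equal.

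Now let $b$ be random, and multiply the censoring function by $2+c$. By G2, this factor cancels from $\mu$. By G1 and G3, it multiplies $g\omega$ by $(2+c)/E(2+c|W)=1+c1_D/2$. Conditioning on the sum chain gives

$$0=\mathsf M-\mathsf R=\tfrac12E\{c1_D\,\mathsf R^{(b)}\}=\tfrac12\kappa\,(\mathsf R^{(1)}-\mathsf R^{(0)}).$$

When $Q=C$, property G2 turns $\mathsf R^{(1)}=\mathsf R^{(0)}$ into an identity for the original design:

$$\tfrac12\{\mathsf R(g_{+1})+\mathsf R(g_{-1})\}=\mathsf R\{(g_{+1}+g_{-1})/2\}.$$

Replace $g_{-1}$ by $\epsilon g_{-1}$ and let $\epsilon\downarrow0$. By scale invariance, the left side is unchanged and the right side tends to $\mathsf R(g_{+1})$. So $\mathsf R$ does not depend on $g$. At $g=1$ it equals $\Theta$.

When $Q=T$, the same argument shows that $\mathsf R$ does not depend on $s$. At $s=y$ it equals $\Theta$. In both cases $V$ separates, by Step 1.

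Suppose next that $V$ separates. Then $\mathsf M=\mathsf I$ for all designs. Since (4) fails, there is a gate at some $w$. Let $x'$ select between two choices of $g$ or of $s$, as before, and now multiply $y$ by $2+c'$. This leaves $\omega$ unchanged and multiplies $\mu$ by $E(2+c'|V)$. Therefore

$$0=\mathsf I-\mathsf M=E\{c'1_{D'}\,\mathsf I^{(b')}\}=\kappa'(\mathsf I^{(1)}-\mathsf I^{(0)}).$$

By the scaling argument, $\mathsf I$ is free of $g$ or free of $s$. It equals $\Theta$ at $g=1$ and also at $s=y$. So $W$ separates.

**Step 4. A design with $B\ne0$.**

Both sets separate, and (3) and (4) fail. So there are a gate at some $v$ with $Q=T$ and a gate at some $w$ with $Q'=C$. Run them independently. Then $x,c'$ are functions of the parents of $T$, and $x',c$ are functions of the parents of $C$. Set

$$s=1+\frac{xc'}2,\qquad y=s+\frac x4,\qquad g=1+\frac{x'(2+c)}4.$$

By Step 1, $\mu=E(y|V)/E(s|V)$ and $\omega=1/E(g|W)$. By G1–G3, $E(x|V)=bx$ and

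$$E(s|V)=1+\frac{bxc'(1-1_{D'})}2,\qquad E(g|W)=1+\frac{b'x'\{2+c(1-1_D)\}}4.$$

It follows that

$$y-s\mu=\frac{(1-b)x}4-\frac{bc'1_{D'}}8,\qquad g\omega-1=\frac{(1-b')x'(2+c)}4+\frac{b'x'c1_D}{4+2x'}.$$

The signs $x$ and $x'$ are independent of each other and of both sum chains. Averaging over them reduces the two expressions to $-bc'1_{D'}/8$ and $-b'c1_D/6$. The two sum chains are independent, so (6) gives

$$B=\frac{\kappa\kappa'}{48}\ne0.$$

This is the required contradiction. ∎

### Proof of Corollary 1

We use the criterion of Lauritzen et al. (1990): $K_1\perp_{\mathcal G}K_2\mid K$ if and only if $K$ separates $K_1$ from $K_2$ in the moral graph of the ancestral set of $K_1\cup K_2\cup K$. Under the hypothesis, all the statements below refer to the same moral graph $H$, that of the ancestral set of $Z\cup\{T,C\}$.

Each $v\in V^*\setminus W$ is joined to $T$ in $H$ by a path that avoids $Z$. Since $Z$ separates $T$ from $C$ in $H$, it also separates $\{T\}\cup(V^*\setminus W)$ from $C$. The larger set $W$ does so too, which is (3). The proof of (4) is symmetric. ∎

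## C Proof of the minimax bounds

### Upper bound in Theorem 2(a)

Estimate $S_a(\tau)$ by the sample mean of $2I(A=a)$ times one of

$$\hat S(\tau|a,V),\qquad Y(\tau)/\hat S_c(\tau|a,W),\qquad\mathcal Y(\tau),$$

all computed from the fitted hazards. The summands are bounded, so each standard deviation is $O(n^{-1/2})$.

The first bias is $O(a_n)$. The second is $O(b_n)$, because $T\perp C\mid(A,W)$. The third is $O(\bar a_n\bar b_n)$, by (5) with $K=(V,W)$.

Use the estimator with the smallest of the three bounds, and truncate it to $[e^{-20},0.9]$. The map $z\mapsto\log(-\log z)$ is Lipschitz on this interval, and

$$\beta^o=\log\{-\log S_1(\tau)\}-\log\{-\log S_0(\tau)\}.$$

The plug-in estimator therefore has risk $O(r_n)$. ∎

### Two families of laws

We use Le Cam's inequality in the following form. Suppose that two priors are supported on laws with $\beta^o=0$ and $\beta^o=d>0$, respectively. If the two mixture laws of the sample are within total variation $1/2$, then every estimator has maximal risk at least $d/4$. The device of hiding structure in a covariate with many levels goes back to Robins and Ritov (1997).

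For $0<\delta\le1/2$, put $\theta=1+\delta/6$ and $\bar S(t)=\exp\{-(t-1)_+\}$. For $|\xi|\le3$ and $t\in[0,2]$, define

$$F_\xi(t)=\bar S(t)+\xi\,\frac{\bar S(t)^\theta-\bar S(t)}\delta,\qquad G_\xi(t)=1-\min(t,1)\,\frac{4-\xi}8.$$

The mean value theorem in $\theta$ shows that $F_\xi$ and $-F_\xi'$ lie between $\bar S/2$ and $3\bar S/2$ on $(1,2)$. Thus $F_\xi$ and $G_\xi$ are survival curves. Their hazards are at most 7 and are Lipschitz in $\xi$ with an absolute constant. Any remaining mass is placed at a fixed time after $\tau$.

In group 0, there is no censoring, $T$ is independent of the covariates with survival curve $\bar S$, and the fitted curves are exact. In group 1, $T$ and $C$ are independent given all covariates, with curves $F_{\xi_T}$ and $G_{\xi_C}$ for indices $\xi_T,\xi_C$ specified below. Both curves are affine in their index, which has three consequences in group 1.

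- Given covariates $K$, the curves have indices $E(\xi_T|K)$ and $E(\xi_C|K)$.
- $T\perp C\mid K$ whenever $\operatorname{Cov}(\xi_T,\xi_C|K)=0$.
- Model (1) holds with $\beta^o=0$ if $E\xi_T=0$, and with $\beta^o=\log\theta$ if $E\xi_T=\delta$.

Let $Z=(J,U)$, with $J$ uniform on $\{1,\dots,n^2\}$ and $U$ independent and uniform on $[0,1)$. Let $V=(Z,p,p')$ and $W=(Z,q,q')$, where $p,p',q,q'$ are signs. The signs $p'$ and $q'$ are independent of each other and of $(Z,p,q)$, and $q'$ is uniform.

Fix a law $\nu$ for $(p,q)$ and numbers $\alpha,\gamma\in(0,1]$. Fix functions $\eta_T,\eta_C$ of $(p,q)$ that are bounded by 2 in absolute value, with $E_\nu\eta_T=0$. Set

$$\delta=\alpha\gamma\,E_\nu\{(4+\eta_C)^{-1}\}\in[\alpha\gamma/6,\ \alpha\gamma/2].$$

**Family 0** is indexed by signs $h_1,\dots,h_{n^2}$. Here $(p,q)\sim\nu$ is independent of $Z$, and

$$\zeta=h_Jp'q',\qquad\xi_T=\eta_T+\alpha\zeta,\qquad\xi_C=\eta_C+\gamma\zeta.$$

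Every member has $\beta^o=0$.

**Family 1** is indexed by shifts $o_1,\dots,o_{n^2}\in[0,1)$. Here $(p,q)=\psi(U+o_J\bmod1)$, where $\psi$ maps the uniform law to $\nu$, and

$$\xi_T=\eta_T+\frac{\alpha\gamma}{4+\eta_C},\qquad\xi_C=\eta_C.$$

Every member has $\beta^o=\log\theta$. Every member also satisfies Assumption 4, because both indices are functions of $Z$.

Give the $h_j$ and the $o_j$ independent uniform priors. With probability at least $1/2$, the sampled values $J_1,\dots,J_n$ are distinct. Condition on such values. Under both mixtures the observations are then independent, and the covariates have the same law. Under the first mixture, $\zeta$ is a uniform sign independent of the covariates.

In group 1, the censoring density on $[0,1]$ is $(4-\xi_C)/8$. The law of the outcome after time 1 is $(4+\xi_C)/8$ times the law with survival curve $F_{\xi_T}$. So the law of the observed outcome is affine in the pair $\xi_C$ and $(4+\xi_C)\xi_T$.

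Averaged over $\zeta$, this pair in family 0 equals $\eta_C$ and $(4+\eta_C)\eta_T+\alpha\gamma$. These are its values in family 1. The two mixtures therefore agree when the $J_i$ are distinct, and their total variation distance is at most $1/2$. Over any class that contains both families, the risk is at least

$$\tfrac14\log(1+\alpha\gamma/36). \tag{8}$$

### Lower bound in Theorem 2(a)

Let $\epsilon=\min(a_n,b_n,\bar a_n\bar b_n)$. For a small absolute constant $k$, put $\alpha=k\bar a_n$ and $\gamma=k\epsilon/\bar a_n\le k\bar b_n$. Then $\alpha\gamma=k^2\epsilon$. Choose $\rho\in[\alpha\gamma,2\alpha\gamma]$ such that $\rho(1-\rho^2)=\alpha\gamma$.

Let $p'$ be uniform, and let $p,q$ be uniform signs with $E(pq)=\rho$. Take

$$\eta_T=p-\rho q,\qquad\eta_C=q-\rho p.$$

In group 1, use the fitted curves $F_p$ and $G_q$.

For each member of family 0, $\zeta$ is a uniform sign that is independent of $(V,q)$ and is also independent of $(W,p)$. Hence

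$$\operatorname{Cov}(\xi_T,\xi_C|V)=\operatorname{Cov}(\xi_T,\xi_C|W)=\alpha\gamma-\rho(1-\rho^2)=0,$$

$$\operatorname{Cov}(\xi_T,\xi_C|Z)=\alpha\gamma+\rho-2\rho+\rho^3=0.$$

Given $(V,W)$, both indices are constant. So Assumption 4 holds.

It remains to check the four error bounds.

- In family 0, $E(\xi_T|V)=(1-\rho^2)p$ and $E(\xi_C|W)=(1-\rho^2)q$. These differ from the fitted indices by $\rho^2\le2k^2\epsilon$.
- In family 0, the indices given all covariates differ from the fitted ones by at most $3\alpha$ and $3\gamma$.
- In family 1, all four differences are at most $3k^2\epsilon$.

For small $k$, the Lipschitz property puts both families in $\mathcal P_n$. Then (8) gives a lower bound of order $\epsilon$.

For the term $n^{-1/2}$, remove censoring, set $\hat\lambda_c=0$, and let the only nonconstant covariate be a sign $p$ in $Z$. Take $\delta=1/(2\sqrt n)$. Let the true and fitted failure curves in group 1 both be $F_p$, so that all four errors are zero.

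The laws with $Ep=0$ and $Ep=\delta$ have $\beta^o=0$ and $\beta^o=\log(1+\delta/6)$. The $\chi^2$ divergence between their $n$-fold products is $(1+\delta^2)^n-1<1$, so the total variation distance is below $1/2$. This gives a lower bound of order $n^{-1/2}$. The larger of the two lower bounds has order $r_n$. ∎

### Proof of Theorem 2(b)

Let $p=p'=1$, so that $V$ carries the same information as $Z$. Let $q$ be uniform, and take $\eta_T=-q$, $\eta_C=q$ and $\alpha=\gamma=1$. In group 1, use the fitted curves $F_0$ and $G_q$.

In family 0, $\operatorname{Cov}(\zeta-q,\zeta+q|Z)=0$, and both indices are functions of $W$. So Assumption 4 holds. Also $E(\xi_T|V)=0$, so the failure model is exact. In family 1, $\xi_C=q$, so the censoring model is exact.

Both families lie in $\mathcal P_\cup$, and (8) gives the bound $\tfrac14\log(37/36)$. ∎

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

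Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

de Luna, X., Waernbaum, I. and Richardson, T. S. (2011). Covariate selection for the nonparametric estimation of an average treatment effect. *Biometrika* 98, 861–875.

Geiger, D. and Pearl, J. (1990). On the logic of causal models. In *Uncertainty in Artificial Intelligence 4*.

Greenland, S. (2003). Quantifying biases in causal models: classical confounding vs collider-stratification bias. *Epidemiology* 14, 300–306.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Keil, A. P., Mooney, S. J., Jonsson Funk, M., Cole, S. R., Edwards, J. K. and Westreich, D. (2018). Resolving an apparent paradox in doubly robust estimators. *Am. J. Epidemiol.* 187, 891–892.

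Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* 20, 491–505.

Luo, J., Rava, D., Bradic, J. and Xu, R. (2023). Doubly robust estimation under possibly misspecified marginal structural Cox model. arXiv:2311.07752.

Luo, J. and Xu, R. (2022). Doubly robust inference for hazard ratio under informative censoring with machine learning. arXiv:2206.02296.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proc. 11th Conference on Uncertainty in Artificial Intelligence*.

Robins, J. M. and Finkelstein, D. M. (2000). Correcting for noncompliance and dependent censoring in an AIDS clinical trial with inverse probability of censoring weighted (IPCW) log-rank tests. *Biometrics* 56, 779–788.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

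Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *J. Mach. Learn. Res.* 21(188), 1–86.

Shachter, R. D. (1998). Bayes-Ball: the rational pastime. In *Proc. 14th Conference on Uncertainty in Artificial Intelligence*.

Shpitser, I., VanderWeele, T. and Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. In *Proc. 26th Conference on Uncertainty in Artificial Intelligence*.

van der Laan, M. J. and Gruber, S. (2010). Collaborative double robust targeted maximum likelihood estimation. *Int. J. Biostat.* 6(1), Article 17.

Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
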